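\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Semidefinite Programming for Community Detection with Dependent Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) is known to reach the exact recovery threshold of binary block models when each node has its own independent side information. This paper removes the independence. The labels and the side information may have any joint distribution with concentrated community sizes. The graph may have any fixed number of communities and edge types, and its degree scale $d$ may range from a large constant to $\log n$. We construct a relaxation whose error probability is essentially at most the Bayes error at degree $d-O(\sqrt d)$. It has polynomial size whenever the side information links each node to at most $e^{(1-\alpha)dI}$ others, where $\alpha>0$ is fixed and $I$ is the Bhattacharyya exponent of the graph. The sign, strength and arity of the links are unrestricted. In the binary models, the exponent $I$ cannot be raised by any efficient algorithm that treats the side information as a black box. For boundedly many links per node we calculate the threshold, which is governed by connected groups of nodes. We also show that the standard relaxation misses the threshold already for noisy labels with Markov errors.
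\end{abstract}

\section{Introduction}

Community detection seeks the latent classes of the nodes of a network. Its usual benchmarks are the stochastic block model and the censored block model. Its strictest metric is exact recovery, which asks for the whole partition with probability tending to one. Without non-graph data, the exact recovery threshold is known for two communities~\cite{ABH}, for general block models~\cite{AS}, and for graphs with several edge types~\cite{YP}.

Semidefinite relaxation is an efficient way to reach such thresholds. Hajek, Wu and Xu~\cite{HWX,HWX2} proved its optimality for the binary stochastic and censored models and for equal-sized clusters. Perry and Wein~\cite{PW} treated unequal clusters, and Fei and Chen~\cite{FC} obtained optimal error exponents.

Non-graph data, or \emph{side information}, can move the threshold. Saad and Nosratinia~\cite{SN} quantified this effect in the binary stochastic block model. Esmaeili, Saad and Nosratinia~\cite{ESN}, whose work is the starting point of this paper, showed that SDP matches maximum likelihood in both binary models under revealed labels, noisy labels and finite-alphabet features. An SDP for logarithmically many samples per node appears in~\cite{SZH}. Gaudio and Joshi~\cite{GJ} gave optimal spectral algorithms for two communities and general node channels. Attributed models with more communities were studied in~\cite{DFF}, and Asadi, Davoodi, Javadi and Parvaresh~\cite{ADJP} recently found their sharp threshold and attained it with a two-stage algorithm.

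In all these works the side information is independent across nodes given the labels. This excludes many natural observations. An annotator may mislabel a run of consecutive records, a survey may report whether two people belong to the same group, and nearby nodes may tend to share a label. The likelihood of such data is a graphical model of its own, and maximizing it is NP-hard in the worst case.

The contribution of this paper is to show that SDP still matches the optimal estimator.
\begin{itemize}
\item For arbitrary side information, a semidefinite relaxation loses only $O(\sqrt d)$ in degree against the Bayes estimator (Theorem~\ref{t1}).
\item The same guarantee holds for an SDP of polynomial size under local dependence (Theorem~\ref{t2}). At $d=\log n$, each node may interact with $n^{(1-\alpha)I}$ others. In the binary models, the exponent $I$ is optimal among black-box methods (Theorem~\ref{t3}).
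\item Under bounded dependence, the threshold is given by an explicit sum over connected sets (Theorems~\ref{t4} and~\ref{t5}). It includes the thresholds of~\cite{ESN} and yields new ones (Theorem~\ref{t6}).
\item The direct extension of the relaxation in~\cite{ESN} is strictly suboptimal (Theorem~\ref{t7}).
\end{itemize}
Unlike the programs in~\cite{ESN}, ours use a rough spectral estimate to generate constraints. Their optimum is the true labeling, so no clean-up step follows. As in~\cite{ESN}, the model is assumed known.

The proofs rest on two ideas. First, if any estimator succeeds on a slightly thinned graph, then a slightly discounted likelihood favors the truth by a margin proportional to Hamming distance (Lemma~\ref{margin}). This is related to the LP excess lemma of coding theory~\cite{BGU,BA}, which trades channel noise for slack but assumes that the LP decoder itself succeeds. Second, the graph supplies constraints that prevent a feasible labeling from being wrong on a large connected set. A polynomial family of local distributions then decomposes exactly into small error patterns (Lemma~\ref{decomp}).

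Several tools are borrowed. The lifted matrix is that of the basic SDP for constraint satisfaction~\cite{Rag}. Product constraints and local distributions follow Sherali and Adams~\cite{SA}. Edge splitting is used as in~\cite{ABH,AS}, a primal analysis of the SDP as in~\cite{FC}, and a Peierls count of connected sets as in~\cite{GRSY}.

Notation: $[n]=\{1,\dots,n\}$. We write $Z\succeq0$ for a positive semidefinite matrix and $Z\ge0$ for one with nonnegative entries. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Hamming distance is $\dist$, and $x\sim x'$ means that two labelings define the same partition. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed parameters $q,\pi,\zeta$ below.

\section{System Model}

\subsection{Block Model with Edge Types}

Fix $k\ge2$ communities, $L\ge1$ edge types, and a probability vector $\pi$ on $[k]$ with positive entries. Fix vectors $q(u,v)=q(v,u)\in(0,\infty)^L$ for $u,v\in[k]$. We assume that for each $u\ne u'$ there is a $v$ with $q(u,v)\ne q(u',v)$.

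Let $\rho=d/n$. Given the labels $X\in[k]^n$, the entries $G_{ij}=G_{ji}$, $i<j$, are independent. Each equals $\ell\in[L]$ with probability $\rho q_\ell(X_i,X_j)$, and equals $0$ otherwise. We use the Poisson form of the log-likelihood,
\[
\LL(x)\triangleq\sum_{i<j}w_{ij}(x_i,x_j),\qquad
w_{ij}(u,v)\triangleq\sum_{\ell}\big[\mathbf 1_{\{G_{ij}=\ell\}}\log q_\ell(u,v)-\rho q_\ell(u,v)\big].
\]
For $t\in[0,1]$, the Chernoff--Hellinger function of~\cite{AS} and the Bhattacharyya exponent are
\begin{align*}
D_t(u,u')&\triangleq\sum_{v,\ell}\pi_v\big[(1-t)q_\ell(u,v)+tq_\ell(u',v)-q_\ell(u,v)^{1-t}q_\ell(u',v)^t\big],\\
I&\triangleq\min_{u\ne u'}D_{1/2}(u,u')>0 .
\end{align*}

\subsection{The Binary Models}

The two models of~\cite{ESN} have $d=\log n$ and independent uniform labels in $\{\pm1\}$.

In the \emph{censored block model} the edge types are $\pm1$. The rate $q_\ell(u,v)$ is $a(1-\xi)$ if $\ell=uv$ and $a\xi$ otherwise, with $0<\xi<\frac12$. Here $I=a(\sqrt{1-\xi}-\sqrt\xi)^2$.

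In the \emph{symmetric stochastic block model} there is one edge type. Its rate is $a$ within communities and $b$ across them, with $a>b>0$. Here $I=\frac12(\sqrt a-\sqrt b)^2$.

\subsection{Side Information: Arbitrary Dependence}

The side information $Y$ is any random object that is independent of $G$ given $X$. The law of $(X,Y)$ may change with $n$, and neither $X$ nor $Y$ needs independent coordinates. Define
\[
\mu(x)\triangleq\PP(X=x\mid Y),\qquad f(x)\triangleq\log\mu(x).
\]
Fix $\zeta\in(0,\frac13]$. A labeling is \emph{regular} if the size of each community $u$ is within $n^{1-\zeta}$ of $\pi_un$. Let $\tau$ be the probability that $X$ is not regular. For i.i.d.\ labels with law $\pi$, Hoeffding's inequality gives $\tau\le2ke^{-2n^{1/3}}$.

Let $P_e(d)$ be the minimum of $\PP(\hat X\not\sim X)$ over all estimators $\hat X(G,Y)$ at degree $d$. It is nonincreasing in $d$, since edges can be discarded at random.

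\subsection{Side Information: Local Dependence}

The side information is \emph{$\Delta$-local} if, for each value of $Y$, there is a graph $H$ on $[n]$ with maximum degree at most $\Delta$ such that
\begin{equation}\label{factor}
f(x)=\mathrm{const}+\sum_Qf_Q(x_Q),\qquad f_Q:[k]^Q\to[-\infty,\infty).
\end{equation}
The sum runs over polynomially many cliques $Q$ of $H$. The estimator is given $H$ and these cliques, and it can evaluate the factors $f_Q$. Hard constraints are allowed.

Independent labels and features give $\Delta=0$. Other examples are hidden Markov errors, pairwise reports, Ising priors and sparse parity checks. Below, ``connected'' always refers to $H$, and $S^+$ denotes $S$ together with its neighbors in $H$.

\section{Detection via SDP}

This section describes the programs and states the main results. All proofs are in the appendices.

\subsection{Relaxation of the Graph Likelihood}

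Fix $\alpha\in(0,1)$ and mark each edge independently with probability $\alpha/4$. Spectral clustering of the marked edges, as specified in Lemma~\ref{pilot}, gives a partition. Its $k!$ labelings are called \emph{pilots}. For a sufficiently large constant $K$, define
\[
\epsilon\triangleq K/\sqrt d,\qquad\theta\triangleq1-\epsilon/2,\qquad\Phi(x)\triangleq f(x)+\theta\LL(x).
\]
A labeling $x$ is represented by the $nk\times nk$ matrix with entries $Z^x_{iu,jv}=\mathbf 1_{\{x_i=u,\,x_j=v\}}$. For a pilot $z$, we relax it to a symmetric matrix $Z$ and a vector $m$ such that, for all $i,j,u$,
\begin{equation}\label{cons}
\begin{gathered}
Z\succeq0,\qquad Z\ge0,\qquad Z_{iu,iu}=m_{iu},\qquad\sum_vm_{iv}=1,\\
\sum_vZ_{iu,jv}=m_{iu},\qquad\sum_{l=1}^nZ_{iu,lz_l}\ge\big(1-d^{-1/2}\big)\,n\,m_{iu}.
\end{gathered}
\end{equation}
The last constraint is the inequality $\dist(x,z)\le n/\sqrt d$ multiplied by $\mathbf 1_{\{x_i=u\}}$. The relaxed graph likelihood is
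\[
\langle w,Z\rangle\triangleq\sum_{i<j}\sum_{u,v}w_{ij}(u,v)Z_{iu,jv}.
\]

Each program below is solved once per pilot. Each feasible instance gives a candidate $x_i=\arg\max_um_{iu}$, and the estimator outputs the candidate with the largest $\Phi$. We say that the estimator \emph{succeeds} if $Z^X$ is the unique optimal matrix for some pilot and the output has the same partition as $X$.

\subsection{Block Model with Arbitrary Side Information}

Let $\omega$ range over probability vectors on the support of $\mu$. The relaxation is
\begin{equation}\label{sdp1}
\begin{aligned}
\max_{Z,m,\omega}\quad&\theta\langle w,Z\rangle+\sum_x\omega(x)f(x)\\
\text{subject to}\quad&\eqref{cons},\qquad m_{iu}=\omega\{x:x_i=u\}.
\end{aligned}
\end{equation}

\begin{Theorem}\label{t1}
For every sufficiently large constant $K$ there is a $d_0=d_0(q,\pi,\zeta,\alpha,K)$ with the following property. For $d_0\le d\le\log n$ and every law of $(X,Y)$, the estimator based on~\eqref{sdp1} fails with probability at most
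\begin{equation}\label{bound}
\big(1+e^{-\sqrt d}\big)\,P_e\big(d-K\sqrt d\big)+\tau+\frac1n .
\end{equation}
\end{Theorem}
\begin{proof}See Appendix~\ref{a1}.\end{proof}

The required size of $K$ depends only on $q,\pi,\zeta$. Degrees equal to any constant multiple of $\log n$ are covered by rescaling $q$.

\begin{Remark}
In general $\omega$ has exponentially many entries, but it can sometimes be eliminated. For instance, suppose that $x\in\{0,1\}^n$ and $f(x)=\mathrm{const}+\sum c_ix_i+\sum c_{ij}x_ix_j$ with all $c_{ij}\ge0$. The best $\omega$ thresholds a common uniform variable, and its value is $\mathrm{const}+\sum c_im_{i1}+\sum c_{ij}\min(m_{i1},m_{j1})$. Thus~\eqref{sdp1} has polynomial size for attractive interactions on any graph.
\end{Remark}

\subsection{Block Model with Locally Dependent Side Information}

We now replace $\omega$ by local distributions. Let $G''$ consist of the unmarked edges. For a pilot $z$, define
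\begin{align*}
g_i(u)&\triangleq\sum_{j\ne i}\sum_\ell\Big[\mathbf 1_{\{G''_{ij}=\ell\}}\log q_\ell(u,z_j)-\big(1-\tfrac\alpha4\big)\rho q_\ell(u,z_j)\Big],\\
\phi_i(u)&\triangleq g_i(u)-\max_{v\ne u}g_i(v),\qquad
s\triangleq1+\Big\lceil\frac{12\log n}{\alpha dI}\Big\rceil,\qquad s'\triangleq\Big\lceil\frac{8s}\alpha\Big\rceil .
\end{align*}
Let $S$ be connected, with $1\le|S|<s$. A configuration $\chi\in[k]^{S^+}$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\sum_{i\in T}\phi_i(\chi_i)>0$ for every connected $T\subseteq S^+$ of size $s$;
\item[(A2)] fewer than $s'$ nodes $i\in S^+$ have $\phi_i(\chi_i)\le0$;
\item[(A3)] $f_Q(\chi_Q)>-\infty$ for every factor with $Q\subseteq S^+$.
\end{enumerate}
For each such $S$, introduce a probability vector $\omega_S$ on the admissible configurations. The relaxation is
\begin{equation}\label{sdp2}
\begin{aligned}
\max_{Z,m,(\omega_S)}\quad&\theta\langle w,Z\rangle+\sum_Q\sum_\chi\bar\omega_Q(\chi)f_Q(\chi)\\
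\text{subject to}\quad&\eqref{cons},\qquad m_{iu}=\omega_{\{i\}}\{\chi:\chi_i=u\},\\
&\omega_S\text{ and }\omega_T\text{ have the same marginal on }S^+\cap T^+\text{ for all }S,T.
\end{aligned}
\end{equation}
Here $\bar\omega_Q$ is the marginal on $Q$ of $\omega_{\{i\}}$, for any $i\in Q$. The inner sum runs over restrictions of admissible configurations.

\begin{Theorem}\label{t2}
Let $K$ and then $d_0$ be sufficiently large, and let $d_0\le d\le\log n$. If the side information is $\Delta$-local with
\[
\Delta\le e^{(1-\alpha)dI},
\]
then the estimator based on~\eqref{sdp2} fails with probability at most~\eqref{bound}. The program has size $n^{O(1)}$ and is constructed with $n^{O(1)}$ operations and factor evaluations. The exponent depends on $q,\pi,\alpha$ and the polynomial bound on the number of factors.
\end{Theorem}
\begin{proof}See Appendix~\ref{a2}.\end{proof}

The next result shows that a method which only evaluates the factors cannot have a larger range of $\Delta$, at the level of exponents.

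\begin{Theorem}\label{t3}
Consider either binary model, and let $I<I'<1$. There is $n^{I'}$-local side information, with $H$ and its cliques fixed, for which $P_e(d)=0$ and the following holds. Every algorithm that sees $G$, and accesses $Y$ only through at most $\exp(n^{(I'-I)/3})$ factor evaluations, finds the partition with probability $o(1)$.
\end{Theorem}
\begin{proof}See Appendix~\ref{a3}.\end{proof}

\subsection{The Exact Recovery Threshold}

A \emph{pattern} is a labeling $x\ne X$ whose disagreement set $S(x)\triangleq\{i:x_i\ne X_i\}$ is connected. For $\delta>0$, define
\[
R(\delta)\triangleq\sum_{\substack{\text{patterns }x\\ \mu(x)>0}}\ \min_{0\le t\le1}\Big(\frac{\mu(x)}{\mu(X)}\Big)^t\exp\Big(-\delta\sum_{i\in S(x)}D_t(X_i,x_i)\Big).
\]
This random variable depends only on $(X,Y)$ and is nonincreasing in $\delta$.

\begin{Theorem}\label{t4}
Let $d=\log n$, $\tau\to0$ and $\Delta\le n^{(1-\alpha)I}$, and let $K$ be sufficiently large. If $R(d-2K\sqrt d)\to0$ in probability, then the estimator based on~\eqref{sdp2} succeeds with probability $1-o(1)$.
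\end{Theorem}
\begin{proof}See Appendix~\ref{a4}.\end{proof}

\begin{Theorem}\label{t5}
Let $d=\log n$, $\tau\to0$ and $\Delta=O(1)$, and let $K$ be sufficiently large. If $P_e(d)\to0$, then $R(d+K\sqrt d)\to0$ in probability. If $R(d+K\sqrt d)\to\infty$ in probability, then $P_e(d)\to1$.
\end{Theorem}
\begin{proof}See Appendix~\ref{a5}.\end{proof}

\section{Examples}

This section evaluates the threshold in the binary models. There $D_t\triangleq D_t(1,-1)=D_t(-1,1)$ satisfies $D_t=D_{1-t}$. Let
\[
\eta(\beta)\triangleq\max_{0\le t\le1}(\beta t+D_t),\qquad\eta(\infty)\triangleq\infty .
\]
We consider three kinds of side information, each with an exponent $\mathcal E$.
\begin{enumerate}
\item \emph{Independent features.} Each node has an independent observation from a fixed finite alphabet. Outcome $y$ has probabilities $n^{-\beta_y+o(1)}$ and $n^{-\beta_y-\beta'_y+o(1)}$ under the two labels, in either order, with $\beta'_y\in[0,\infty]$. Let $\mathcal E=\min_y[\beta_y+\eta(\beta'_y)]$.
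\item \emph{Pairwise reports.} Here $n$ is even, and each product $X_{2i-1}X_{2i}$ is reported with independent error probability $n^{-\beta}$, $\beta>0$. Let $\mathcal E=\min\{\eta(\beta),2I\}$.
\item \emph{Noisy labels with Markov errors.} Here $Y_i=X_iE_i$, where $E$ is a stationary symmetric Markov chain on $\{\pm1\}$, independent of $X$. It switches with probability $n^{-\beta}$, $0<\beta<1$. Let $\mathcal E=\beta+I$.
\end{enumerate}

\begin{Theorem}\label{t6}
In each case, the estimator based on~\eqref{sdp2} succeeds with probability $1-o(1)$ if $\mathcal E>1$. If $\mathcal E<1$, then $P_e(d)\to1$.
\end{Theorem}
\begin{proof}See Appendix~\ref{a6}.\end{proof}

The first case contains the thresholds of~\cite{ESN}. Labels erased with probability $n^{-\beta}$ give $\beta+I$, and labels flipped with probability $n^{-\beta}$ give $\eta(\beta)$. In the second case, the term $2I$ comes from flipping both nodes of a pair. It is missed by the usual test of one label with all others known.

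For the third case in the censored model, the log-posterior is $\frac14x^TWx$ plus a constant. Here
\[
W=T_1G+T_2B,\qquad T_1=\log\frac{1-\xi}\xi,\qquad T_2=\log(n^\beta-1),
\]
and $B_{ij}=Y_iY_j\mathbf 1_{\{|i-j|=1\}}$. Relaxing it as in~\cite{ESN} gives
\begin{equation}\label{naive}
\max\ \langle W,Z\rangle\quad\text{subject to}\quad Z\succeq0,\quad Z_{ii}=1,\ i\in[n].
\end{equation}

\begin{Theorem}\label{t7}
If $aT_1(1-2\xi)<\beta<1$, then with probability $1-o(1)$ the matrix $XX^T$ is not optimal for~\eqref{naive}.
\end{Theorem}
\begin{proof}See Appendix~\ref{a7}.\end{proof}

For example, take $a=1$, $\xi=0.2$ and $\beta=0.9$. Then $aT_1(1-2\xi)=0.6\log4<0.84$, while $\mathcal E=1.1$. Thus~\eqref{naive} fails and~\eqref{sdp2} succeeds.

\section{Conclusion}

The agreement between SDP and optimal detection does not require independent side information. With suitable constraints it holds under arbitrary dependence, at a cost of $O(\sqrt d)$ in degree. Polynomial size suffices up to dependence degree $e^{(1-\alpha)dI}$, although the exponent of the polynomial can be large. Our explicit converse requires bounded $\Delta$, and the lower bound on computation concerns black-box access only. Removing these two restrictions, and dispensing with the pilot, are left open.

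\appendices

\section{Proof of Theorem~\ref{t1}}\label{a1}

We first give deterministic conditions for success and then verify them. Constants are chosen in the order $C_1,K,d_0$. We take $d_0\ge4K^2$, so that $\epsilon\le\frac12$. Note that $n\ge e^{d_0}$ is large. Define
\begin{align*}
h_i(u)&\triangleq\sum_{j\ne i}\big[w_{ij}(u,X_j)-w_{ij}(X_i,X_j)\big],\\
\Psi(x)&\triangleq f(x)-f(X)+\theta\sum_ih_i(x_i)+C_1\sqrt d\,\dist(x,X).
\end{align*}
Call a labeling $z$ \emph{aligned} if $\dist(z,X)\le n/\sqrt d$.

\begin{Lemma}\label{suff}
Consider the following conditions.
\begin{enumerate}
\item[(S1)] Some pilot is aligned.
\item[(S2)] For every aligned $z$ and every $(Z,m)$ satisfying~\eqref{cons},
\[
\Big|\langle w,Z\rangle-\LL(X)-\sum_{i,u}m_{iu}h_i(u)\Big|\le C_1\sqrt d\sum_i(1-m_{iX_i}).
\]
\item[(S3)] $\Psi(x)<0$ for all $x\ne X$.
\item[(S4)] $\Phi(x)<\Phi(X)$ for all $x\not\sim X$.
\end{enumerate}
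Under (S1)--(S3), $Z^X$ is the unique optimal matrix of~\eqref{sdp1} for the aligned pilot. If (S4) also holds, the estimator succeeds.
\end{Lemma}
\begin{proof}
For the aligned pilot, $Z^X$ with the point mass at $X$ is feasible and has value $\Phi(X)$. By (S2), every feasible point has value at most $\Phi(X)+\sum_x\omega(x)\Psi(x)$. By (S3), an optimal $\omega$ is the point mass at $X$. The constraints give $0\le Z_{iu,jv}\le\min(m_{iu},m_{jv})$, and the row sums then force $Z=Z^X$. Hence $X$ is a candidate, and (S4) excludes every candidate with another partition.
\end{proof}

We use two concentration results. The matrix $A_{\mathcal N}$ agrees with $A$ on $\mathcal N$ and is zero elsewhere.

\begin{Lemma}[{\cite[Theorems 2.1 and 2.6]{LLV}}]\label{llv}
Let $A$ be the adjacency matrix of a graph on $[n]$ with independent edges of probabilities $p_{ij}$, and let $\bar d=\max np_{ij}$. Each of the following holds with probability $1-O(n^{-2})$.
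\begin{enumerate}
\item (Undirected case.) Delete the edges at any set of at most $10n/\bar d$ nodes. If the resulting graph $A'$ has maximum degree $d_{\max}$, then $\|A'-\EE A\|\le C(\sqrt{\bar d}+\sqrt{d_{\max}})$.
\item (Directed case.) There is a partition of $[n]^2$ into $\mathcal N,\mathcal R,\mathcal C$ such that $\|(A-\EE A)_{\mathcal N}\|\le C\sqrt{\bar d}$, and each row of $A_{\mathcal R}$ and each column of $A_{\mathcal C}$ has at most $64$ ones.
\end{enumerate}
\end{Lemma}

The pilot is a standard spectral estimate; compare~\cite{LR}.

\begin{Lemma}\label{pilot}
A partition can be computed from the marked edges in polynomial time so that, given any regular $X$, (S1) holds with probability $1-O(n^{-2})$.
\end{Lemma}
\begin{proof}
Let $d_1=\alpha d/4$. For each type $\ell$, take the marked graph of that type and delete the edges at its $\lfloor10n/\bar d\rfloor$ nodes of highest degree, where $\bar d=d_1\max_{u,v}q_\ell(u,v)$. A fixed set of this size meets at most $10n$ edges in expectation, and meets more than $60n$ with probability at most $2^{-60n}$. By a union bound over sets, the remaining degrees are at most $Cd_1$.

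Place the $L$ trimmed matrices side by side in an $n\times nL$ matrix $\hat A$. Let $P$ have the corresponding entries $d_1q_\ell(X_i,X_j)/n$. Then $P$ has rank at most $k$, and Lemma~\ref{llv} gives $\|\hat A-P\|\le C\sqrt{d_1}$. A best rank-$k$ approximation $\hat P$ of $\hat A$ therefore satisfies $\|\hat P-P\|_F^2\le8k\|\hat A-P\|^2\le Cd_1$.

Among all choices of $k$ rows of $\hat P$ as centers, minimize the total squared distance from the rows to their nearest centers. Taking the most accurate row of each community costs at most $4\|\hat P-P\|_F^2$. Hence the matrix $\tilde P$ of assigned centers satisfies $\|\tilde P-P\|_F^2\le Cd_1$.

The $k$ distinct rows of $P$ are separated by at least $cd_1/\sqrt n$. So all but $Cn/d_1$ nodes have their center within a third of this separation from their row of $P$. Every community contains such a node, which matches centers with communities one to one. At most $Cn/d_1\le n/\sqrt d$ nodes are misclassified.
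\end{proof}

\begin{Lemma}\label{lin}
There is a constant $C_1$ such that, given any regular $X$, (S2) holds with probability $1-O(n^{-2})$.
\end{Lemma}
\begin{proof}
Let $U_{ij}=\sum_{u\ne X_i}\sum_{v\ne X_j}Z_{iu,jv}$. By~\eqref{cons},
\[
U\succeq0,\qquad U_{ii}=1-m_{iX_i},\qquad0\le U_{ij}\le\min(U_{ii},U_{jj}).
\]
If $z_j=X_j$, then $U_{ij}=\sum_{u\ne X_i}(m_{iu}-Z_{iu,jz_j})$. These summands are nonnegative for every $j$. By the last constraint in~\eqref{cons}, their total over all $j$ is at most $nU_{ii}/\sqrt d$. At most $n/\sqrt d$ nodes have $z_j\ne X_j$, so
\begin{equation}\label{rowsum}
\rho\sum_{i,j}U_{ij}\le2\sqrt d\,\tr U.
\end{equation}

Let $A_{ij}=\mathbf 1_{\{i<j,\ G_{ij}\ne0\}}$. For $i<j$, the mixed difference
\[
w_{ij}(u,v)-w_{ij}(u,X_j)-w_{ij}(X_i,v)+w_{ij}(X_i,X_j)
\]
vanishes if $u=X_i$ or $v=X_j$, and its absolute value is at most $C(A_{ij}+\rho)$. Summing it against $Z$ gives the expression inside the absolute value in (S2). That expression is thus bounded by $C\sum_{i<j}(A_{ij}+\rho)U_{ij}$.

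Apply the second part of Lemma~\ref{llv} to $A$. Then
\begin{align*}
\langle A,U\rangle&=\langle(A-\EE A)_{\mathcal N},U\rangle+\langle(\EE A)_{\mathcal N},U\rangle+\langle A_{\mathcal R}+A_{\mathcal C},U\rangle\\
&\le C\sqrt d\,\tr U+C\rho\sum_{i,j}U_{ij}+128\tr U .
\end{align*}
Together with~\eqref{rowsum}, this proves (S2).
\end{proof}

The next lemma converts the success of any estimator into a margin. It uses no structure of $f$.

\begin{Lemma}\label{margin}
Given $(X,Y)$, let $(N_e)$ be finitely many independent Poisson variables with means $\lambda_e(X)$. Assume that $\lambda_e>0$ and $|\log(\lambda_e(x)/\lambda_e(x'))|\le B_0$ for all $e,x,x'$. Define
\[
\tilde\Phi(x)\triangleq f(x)+\theta\sum_e\big[N_e\log\lambda_e(x)-\lambda_e(x)\big],\qquad
V(x)\triangleq\sum_e\lambda_e(X)\log^2\frac{\lambda_e(x)}{\lambda_e(X)} .
\]
Assume that $V(x)\ge V_0$ whenever $X$ is regular and $x\not\sim X$.

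Obtain $N'$ by keeping each counted point with probability $1-\epsilon$. For an observer of $(N',Y)$, let $p_1$ be the least probability of missing the partition. Let $p_2$ be the least probability that a list of $k!$ labelings misses $X$. There is a $c_1=c_1(B_0)>0$ such that the event
\[
F\triangleq\big\{X\text{ is regular, and }\tilde\Phi(x)+c_1\epsilon V(x)\ge\tilde\Phi(X)\text{ for some }x\not\sim X\big\}
\]
satisfies, with $\kappa=e^{-c_1\epsilon V_0}$,
\[
(1-\kappa)\PP(F)\le\min\{(1+k!\kappa)p_1,\ p_2+k!\kappa\}.
\]
\end{Lemma}
\begin{proof}
We have $e^{r/2}-1-\frac12(e^r-1)=-\frac12(e^{r/2}-1)^2$. Hence there are $c_2,c_3>0$ such that, for $|r|\le B_0$,
\begin{equation}\label{e1}
e^{r/2+c_2r^2}-1-\tfrac12(e^r-1)\le-c_3r^2 .
\end{equation}
Choose $t\in(0,1]$ so small that, for $|r|\le B_0$,
\begin{equation}\label{e2}
e^{t(r/2-c_2r^2)}-1-tr/2\le0 .
\end{equation}
This is possible because the left side is $-tc_2r^2+O(t^2r^2)$. Set $c_1=tc_3/3$.

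Let $N''=N-N'$, and let $\nu$ be the posterior of $X$ given $(N',Y)$. For $x$ with $\mu(x)>0$, put $r_e=\log(\lambda_e(x)/\lambda_e(X))$. Bayes' rule gives
\begin{equation}\label{split}
\tilde\Phi(x)-\tilde\Phi(X)=\log\frac{\nu(x)}{\nu(X)}+J_1(x)+J_2(x),
\end{equation}
where
\begin{align*}
J_1(x)&=\sum_e\Big[N''_e\big(\tfrac12r_e+c_2r_e^2\big)-\tfrac\epsilon2\lambda_e(X)(e^{r_e}-1)\Big],\\
J_2(x)&=\sum_e\Big[N''_e\big(\tfrac12r_e-c_2r_e^2\big)-\tfrac\epsilon2N_er_e\Big].
\end{align*}
Given $(X,Y,N')$, the $N''_e$ are independent Poisson variables with means $\epsilon\lambda_e(X)$. Given $(X,Y,N)$, they are independent $\mathrm{Binom}(N_e,\epsilon)$ variables. Therefore~\eqref{e1} and~\eqref{e2} give
\begin{equation}\label{mgf}
\EE[e^{J_1(x)}\mid X,Y,N']\le e^{-c_3\epsilon V(x)},\qquad\EE[e^{tJ_2(x)}\mid X,Y,N]\le1 .
\end{equation}

Let $F'$ be the event that $X$ is regular and some $x\not\sim X$ satisfies
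\[
\log\frac{\nu(x)}{\nu(X)}+J_1(x)+\tfrac23c_3\epsilon V(x)\ge0 .
\]
On $F$, choose a witness $x$ as a function of $(X,Y,N)$. By the second bound in~\eqref{mgf}, $J_2(x)\le c_3\epsilon V(x)/3$ with conditional probability at least $1-\kappa$. In that case $F'$ occurs, by~\eqref{split} and $c_1\le c_3/3$. Thus $(1-\kappa)\PP(F)\le\PP(F')$.

The first bound in~\eqref{mgf}, Markov's inequality and a union bound give
\[
\PP(F'\mid X,Y,N')\le\min\Big\{1,\ \kappa\,\frac{\nu\{x:x\not\sim X\}}{\nu(X)}\Big\}.
\]
Since $X$ has law $\nu$ given $(N',Y)$,
\[
\PP(F')\le\EE\sum_{x'}\min\big\{\nu(x'),\ \kappa\,\nu\{x:x\not\sim x'\}\big\}.
\]
Use the second term of the minimum for the at most $k!$ labelings of a most likely partition, and the first term elsewhere. This gives $(1+k!\kappa)p_1$. Doing the same with an optimal list gives $p_2+k!\kappa$.
\end{proof}

Two more lemmas transfer this margin to the graph.

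\begin{Lemma}\label{poi}
Let $\lambda_\ell(u,v)=\rho q_\ell(u,v)(1+O(\rho))$. Given $(X,Y)$, the graph can be coupled with independent Poisson variables $N_{ij\ell}$, $i<j$, of means $\lambda_\ell(X_i,X_j)$ so that the following holds with probability $1-O(n^{-2})$. Every node $i$ has degree at most $C\log n$, and $\sum_{j,\ell}|N_{ij\ell}-\mathbf 1_{\{G_{ij}=\ell\}}|\le C$.
\end{Lemma}
\begin{proof}
For one pair, the two laws have total variation distance $O(\rho^2)$. Couple the pairs optimally and independently. The probability that some node lies in four mismatched pairs is at most $n(Cn\rho^2)^4$. The probability that some pair has five Poisson edges is at most $n^2(C\rho)^5$. Both are $O(n^{-2})$. The degree bound follows from the Chernoff bound, because $d\le\log n$.
\end{proof}

Let $\Gamma$ be the group of permutations $\sigma$ of $[k]$ with $q(\sigma u,\sigma v)=q(u,v)$ for all $u,v$.

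\begin{Lemma}\label{sep}
If $X$ is regular, then for every $x$ at least $cn\dist(x,\Gamma X)$ pairs $i<j$ satisfy $q(x_i,x_j)\ne q(X_i,X_j)$.
\end{Lemma}
\begin{proof}
Let $\sigma u$ be the most frequent value of $x$ on community $u$. The sets $O_u=\{i:X_i=u,\ x_i=\sigma u\}$ have size at least $cn$. If $q(\sigma u,\sigma v)\ne q(u,v)$ for some $u,v$, then $O_u\times O_v$ supplies $cn^2$ pairs.

Otherwise $\sigma$ is injective, because the rows of $q$ are distinct, and so $\sigma\in\Gamma$. For each $i$ with $x_i\ne\sigma X_i$, there is a $v$ with $q(x_i,\sigma v)\ne q(\sigma X_i,\sigma v)=q(X_i,v)$. Every $j\in O_v\setminus\{i\}$ then supplies a pair.
\end{proof}

Let $P_{\rm list}(d)$ be the least probability that a list of $k!$ labelings, computed from $(G,Y)$ at degree $d$, misses $X$.

\begin{Lemma}\label{key}
Let $d'=d-K\sqrt d$. The probability that $X$ is regular and (S3) or (S4) fails is at most
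\[
\min\Big\{(1+e^{-\sqrt d})P_e(d'),\ 2P_{\rm list}(d')+e^{-\sqrt d}\Big\}+O(n^{-2}).
\]
\end{Lemma}
\begin{proof}
Put $\bar q=\sum_\ell q_\ell$ and
\[
\lambda_\ell(u,v)=-\frac{q_\ell(u,v)}{(1-\epsilon)\bar q(u,v)}\log\big(1-(1-\epsilon)\rho\bar q(u,v)\big)=\rho q_\ell(u,v)(1+O(\rho)).
\]
Apply Lemma~\ref{margin} to the variables $N_{ij\ell}$ of Lemma~\ref{poi}. Suppose that each pair with an edge in $N'$ keeps one such edge, chosen uniformly. The result is exactly the block model at degree $d'=(1-\epsilon)d$. Hence $p_1\le P_e(d')$ and $p_2\le P_{\rm list}(d')$.

Lemma~\ref{sep} gives $V(x)\ge cd\dist(x,\Gamma X)$. We may take $V_0=cd$, so $\kappa\le e^{-\sqrt d}/(4\,k!)$ for large $K$. Thus $\PP(F)$ is at most the stated minimum.

Assume that $X$ is regular, that $F$ does not occur, and that the events of Lemmas~\ref{lin} and~\ref{poi} hold. The function $\tilde\Phi-\Phi$, with the common term $f$ removed, is invariant under $\Gamma$. Changing one label changes it by at most $C(1+\rho\log n+n\rho^2)\le C$. So for large $K$ and every $x\not\sim X$,
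\begin{equation}\label{gap}
\Phi(x)-\Phi(X)<-(cK\sqrt d-C)\dist(x,\Gamma X)\le-2C_1\sqrt d\,\dist(x,\Gamma X).
\end{equation}
This proves (S4).

Next let $0<\dist(x,X)\le n/\sqrt d$. Any nontrivial relabeling of $X$ changes $cn$ labels, so $x\not\sim X$ and $\dist(x,\Gamma X)=\dist(x,X)$. Condition (S2), with $z=X$ and $Z=Z^x$, gives
\[
\Psi(x)\le\Phi(x)-\Phi(X)+2C_1\sqrt d\,\dist(x,X).
\]
This is negative by~\eqref{gap}.

Finally, fix $x$ with $r=\dist(x,X)>n/\sqrt d$. Given $X$, the quantity $\sum_ih_i(x_i)$ is a sum of independent bounded terms, one per pair, with total variance at most $Cdr$. Its mean is
\[
-\rho\sum_i\sum_{j\ne i}\sum_\ell\Big[q_\ell(X_i,X_j)\log\frac{q_\ell(X_i,X_j)}{q_\ell(x_i,X_j)}-q_\ell(X_i,X_j)+q_\ell(x_i,X_j)\Big].
\]
Each bracket is nonnegative. Since the rows of $q$ are distinct and $X$ is regular, the mean is at most $-2cdr$. By Bernstein's inequality, $\sum_ih_i(x_i)\le-cdr$ except with probability $e^{-c'n\sqrt d}$. For large $d_0$, a union bound makes this hold for all such $x$, except with probability $e^{-n}$.

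Also $\PP(\mu(X)<(ek)^{-n})\le e^{-n}$. Outside these events, $f(x)-f(X)\le n\log(ek)\le C\sqrt d\,r$. Therefore $\Psi(x)\le(C\sqrt d+C_1\sqrt d-\theta cd)\,r<0$, which completes (S3).
\end{proof}

Lemmas~\ref{pilot}, \ref{lin} and~\ref{key} show that (S1)--(S4) all hold except with probability~\eqref{bound}. Theorem~\ref{t1} now follows from Lemma~\ref{suff}.

\section{Proof of Theorem~\ref{t2}}\label{a2}

We first show that one more condition suffices:
\begin{enumerate}
\item[(S5)] For the aligned pilot, $\sum_{i\in T}\phi_i(X_i)>0$ for every connected $T$ of size $s$, and $X$ satisfies (A2) on $S^+$ for every connected $S$ with $|S|<s$.
\end{enumerate}
Under (S1) and (S5), the point masses at the restrictions of $X$ are feasible, together with $Z^X$. We extend each $\omega_S$ by zero to inadmissible configurations.

\begin{Lemma}\label{decomp}
Assume (S5), and take a feasible point of~\eqref{sdp2} for the aligned pilot. For a pattern $x$ with $S=S(x)$, define $p(x)=\omega_S(x_{S^+})$ if $|S|<s$, and $p(x)=0$ otherwise. Then for every connected $S$ with $|S|<s$, and every $\chi\in[k]^{S^+}$ that differs from $X$ at all nodes of $S$,
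\begin{equation}\label{dec}
\omega_S(\chi)=\sum_{\text{patterns }x:\ x_{S^+}=\chi}p(x).
\end{equation}
\end{Lemma}
\begin{proof}
We use downward induction on $|S|$. Let $S_1=\{i\in S^+:\chi_i\ne X_i\}$. This set contains $S$ and is connected.

If $S_1=S$, the only pattern extending $\chi$ is the one that equals $X$ outside $S$. Then~\eqref{dec} is the definition of $p$.

If $|S_1|\ge s$, choose a connected $T\subseteq S_1$ of size $s$. For $i\in T$ we have $\chi_i\ne X_i$, and hence $\phi_i(\chi_i)+\phi_i(X_i)\le0$. By (S5), $\chi$ violates (A1) on $T$. Both sides of~\eqref{dec} vanish.

Otherwise $|S|<|S_1|<s$. By consistency, $\omega_S(\chi)$ is the sum of $\omega_{S_1}(\chi')$ over the extensions $\chi'$ of $\chi$ to $S_1^+$. The induction hypothesis applies to each $\chi'$, and summing gives~\eqref{dec}.
\end{proof}

Let $\chi\in[k]^Q$ differ from $X_Q$ at a node $i$. Since $Q\subseteq\{i\}^+$, summing~\eqref{dec} with $S=\{i\}$ gives $\bar\omega_Q(\chi)=\sum_{x:x_Q=\chi}p(x)$. Likewise $m_{iu}=\sum_{x:x_i=u}p(x)$ for $u\ne X_i$. By (A3), $f(x)$ is finite whenever $p(x)>0$. Therefore
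\[
\sum_Q\Big[\sum_\chi\bar\omega_Q(\chi)f_Q(\chi)-f_Q(X_Q)\Big]=\sum_xp(x)\big[f(x)-f(X)\big].
\]
By (S2), the objective exceeds its value at $X$ by at most $\sum_xp(x)\Psi(x)$. By (S3), every optimal point has $p\equiv0$. Then $m_{iX_i}=1$ for all $i$, and $Z=Z^X$ as in Lemma~\ref{suff}. Hence (S1)--(S5) imply success.

\begin{Lemma}\label{adm}
Given $(X,Y)$ with $X$ regular, (S1) and (S5) hold with probability $1-O(n^{-2})$.
\end{Lemma}
\begin{proof}
Condition also on the marked graph. Except with probability $O(n^{-2})$, its degrees are at most $C\log n$ and some pilot $z$ is aligned. Let $\rho''=(1-\alpha/4)\rho$. The pairs without a marked edge are independent, and each carries an unmarked edge of type $\ell$ with probability $\rho''q_\ell(X_i,X_j)(1+O(\rho))$.

Fix a set $T$ with $|T|\le s'$ and labels $x_i\ne X_i$ for $i\in T$. The expectation of $\exp\big(\frac12\sum_{i\in T}[g_i(x_i)-g_i(X_i)]\big)$ is a product over the pairs meeting $T$. Consider a pair with $i\in T$, $j\notin T$, $z_j=X_j$ and no marked edge. Its factor is at most
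\[
\exp\Big(-\frac{\rho''}2\sum_\ell\Big(\sqrt{q_\ell(X_i,X_j)}-\sqrt{q_\ell(x_i,X_j)}\Big)^2+C\rho^2\Big).
\]
Each $i\in T$ lies in at most $2n/\sqrt d$ other pairs, and their factors are at most $e^{C\rho}$. By regularity, the expectation is at most $\exp\big(-|T|[(1-\alpha/4)dI-C\sqrt d]\big)$. Markov's inequality and a union bound over the $(k-1)^{|T|}$ choices of labels give, for large $d_0$,
\begin{equation}\label{test}
\PP\Big(\sum_{i\in T}\phi_i(X_i)\le0\Big)\le e^{-(1-\alpha/2)dI|T|}.
\end{equation}

We may assume that $\Delta=e^{(1-\alpha)dI}$ and $2e\le e^{\alpha dI/4}$. A graph of maximum degree at most $\Delta$ has at most $n(e\Delta)^j$ connected sets of size $j$~\cite{BCKL}. By~\eqref{test}, the first part of (S5) fails with probability at most
\[
n(e\Delta)^se^{-(1-\alpha/2)dIs}\le ne^{-\alpha dIs/4}\le n^{-2}.
\]

There are at most $n(e\Delta)^s\le ne^{dIs}$ connected sets $S$ with $|S|<s$. Each $S^+$ has at most $2\Delta s$ nodes, and hence at most $(2e\Delta)^{s'}$ subsets of size $s'$. By~\eqref{test}, the second part of (S5) fails with probability at most
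\[
ne^{dIs}e^{-\alpha dIs'/4}\le ne^{-dIs}\le n^{-2}.\qedhere
\]
\end{proof}

Lemmas~\ref{lin}, \ref{key} and~\ref{adm} give the bound~\eqref{bound}.

It remains to count variables. At each node, at most one label has $\phi_i>0$. The configurations on $S^+$ that satisfy (A2) can therefore be enumerated, and their number is at most
\[
\sum_{j<s'}\binom{|S^+|}jk^j\le(2ek\Delta)^{s'}.
\]
Since $d\le\log n$, we have $ds'=O(\log n)$. So this number is $n^{O(1)}$, as is the number of connected sets of size at most $s$. Conditions (A1) and (A3) are checked by enumeration. Consistency constraints are needed only for restrictions of admissible configurations. This proves Theorem~\ref{t2}.

\section{Proof of Theorem~\ref{t3}}\label{a3}

The following coupling holds in the general model and is used again in the next two appendices. Given $(X,Y)$, let $N^\circ_{iv\ell}$ be independent Poisson variables with means $d\pi_vq_\ell(X_i,v)$. Define
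\[
h_i^\circ(u)\triangleq\sum_{v,\ell}\Big[N^\circ_{iv\ell}\log\frac{q_\ell(u,v)}{q_\ell(X_i,v)}-d\pi_v\big(q_\ell(u,v)-q_\ell(X_i,v)\big)\Big].
\]
The Poisson moment generating function gives
\begin{equation}\label{chern}
\EE[e^{th_i^\circ(u)}\mid X,Y]=e^{-dD_t(X_i,u)}.
\end{equation}

\begin{Lemma}\label{node}
Let $d\le\log n$ and let $X$ be regular. There is a coupling under which, with probability $1-o(1)$, all degrees are at most $C\log n$ and $|h_i(u)-h_i^\circ(u)|\le C$ for all $i,u$.
\end{Lemma}
\begin{proof}
By regularity, it suffices to match $N^\circ_{iv\ell}$, within $C$, to the number of type-$\ell$ edges from $i$ to community $v$. Use Lemma~\ref{poi} to pass to the Poisson multigraph with means $\rho q_\ell(X_i,X_j)$. At each node $i$, add a Poisson number of type-$\ell$ loops with mean $\rho q_\ell(X_i,X_i)/2$, each counted twice. With probability $1-o(1)$, no node receives two loops.

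Condition on the number of edges of each type between, or within, communities. All endpoints are then independent and uniform in their communities. So for each $(u,v,\ell)$, the counts on community $u$ arise by throwing a certain number of balls uniformly, independently of the other triples. The array $N^\circ$ has the same description with its own Poisson totals. Use a common sequence of balls for each triple.

Corresponding totals have means that differ by $O(dn^{1-\zeta})$, and they have variances $O(nd)$. With probability $1-o(1)$ they differ by $O(n^{1-\zeta}\log n)$. A given node then receives at least $j$ surplus balls with probability at most $(Cn^{-\zeta}\log n)^j$. Take $j=\lceil2/\zeta\rceil$ and apply a union bound.
\end{proof}

We also compare $\LL$ with the exact likelihood. Apart from a term that does not depend on the labels, the exact log-likelihood of a pair is $w_{ij}+O(\rho\mathbf 1_{\{G_{ij}\ne0\}}+\rho^2)$. On the event of Lemma~\ref{node}, for every $x$ with $S=S(x)$,
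\begin{equation}\label{exact}
\Big|\log\frac{\PP(G\mid x)}{\PP(G\mid X)}-\sum_{i\in S}h_i^\circ(x_i)\Big|\le C\big(|S|+e_G(S)+\rho|S|^2\big),
\end{equation}
where $e_G(S)$ is the number of edges of $G$ inside $S$.

Now let $Q$ consist of the first $\lfloor n^{I'}\rfloor$ nodes, and let $Y=X$. Present $f$ by one factor on $Q$ and one factor on each remaining node. Each factor is $0$ on the true configuration and $-\infty$ elsewhere. Clearly $P_e(d)=0$.

In both binary models, $h_i^\circ(-X_i)$ is a constant multiple of the difference of two independent Poisson variables with means $c_+d$ and $c_-d$. Here $(c_+,c_-)$ is $(a(1-\xi),a\xi)$ or $(a/2,b/2)$, so $(\sqrt{c_+}-\sqrt{c_-})^2=I$. By Stirling's formula, both variables equal $\lfloor\sqrt{c_+c_-}\,d\rfloor$ with probability $n^{-I+o(1)}$.

Thus, with probability $1-o(1)$, at least $n^{I'-I-o(1)}$ nodes of $Q$ have $h_i^\circ(-X_i)=0$. Since degrees are $O(\log n)$, these nodes include an independent set of $G$ of size $r=\lceil n^{(I'-I)/2}\rceil$. By~\eqref{exact}, flipping any subset $S$ of this set multiplies the likelihood by at least $e^{-C|S|}$. Given $(G,X_{Q^c})$, the true $X_Q$ therefore has posterior probability at most $(1+e^{-C})^{-r}$, except on an event of probability $o(1)$.

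Reveal $X_{Q^c}$ to an algorithm that makes at most $M$ evaluations, and answer every query to $f_Q$ by $-\infty$. Its queries, its output and the negative of its output give a list of at most $M+2$ configurations on $Q$. The list depends only on $(G,X_{Q^c})$ and internal randomness. The real run agrees with this one until $X_Q$ is queried, so it succeeds only if $X_Q$ is on the list. This has probability at most $o(1)+(M+2)(1+e^{-C})^{-r}$, which is $o(1)$ for $M\le\exp(n^{(I'-I)/3})$.

\section{Proof of Theorem~\ref{t4}}\label{a4}

Let $d'=d-K\sqrt d$. We first prove that (S3) holds with probability $1-o(1)$ at each degree $\delta\in\{d',d\}$. At degree $\delta$ we use $\epsilon=K/\sqrt\delta$ and $\theta=1-\epsilon/2$.

A clique meets at most one component of $S(x)$. By~\eqref{factor}, $\Psi(x)$ is therefore additive over these components, and only patterns need to be considered. On the event of Lemma~\ref{node}, $\Psi(x)\ge0$ implies
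\[
f(x)-f(X)+\theta\sum_ih_i^\circ(x_i)+(C_1+1)\sqrt\delta\,|S(x)|\ge0 .
\]
By~\eqref{chern}, for each $t\in[0,1]$ the probability of this inequality given $(X,Y)$ is at most
\begin{equation}\label{ub}
\Big(\frac{\mu(x)}{\mu(X)}\Big)^t\exp\Big(\sum_{i\in S(x)}\big[t(C_1+1)\sqrt\delta-\delta D_{\theta t}(X_i,x_i)\big]\Big).
\end{equation}

For distinct labels, $D_0=D_1=0$, and the second derivative of $D_t$ is at most $-c_4<0$ on $[0,1]$. Hence
\[
D_t\ge\tfrac12c_4t(1-t),\qquad D_{\theta t}\ge\theta D_t+\tfrac12c_4\theta(1-\theta)t^2 .
\]
Since $\theta=(1-\epsilon)+\epsilon/2\ge\frac12$, these give $D_{\theta t}\ge(1-\epsilon)D_t+c_4\epsilon t/8$.

Take $K\ge8(C_1+1)/c_4$. Each bracket in~\eqref{ub} is then at most $-(\delta-K\sqrt\delta)D_t(X_i,x_i)$. Minimizing over $t$ and summing over patterns gives at most $R(\delta-K\sqrt\delta)\le R(d-2K\sqrt d)$. So (S3) fails with probability at most $\EE\min\{1,R(d-2K\sqrt d)\}+o(1)=o(1)$.

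By Lemmas~\ref{suff}, \ref{pilot} and~\ref{lin} at degree $d'$, the at most $k!$ candidates of~\eqref{sdp1} include $X$ with probability $1-o(1)$. Thus $P_{\rm list}(d')\to0$. Lemma~\ref{key} now gives (S4) at degree $d$. Conditions (S1), (S2) and (S5) follow from Lemmas~\ref{lin} and~\ref{adm}, and Appendix~\ref{a2} completes the proof.

\section{Proof of Theorem~\ref{t5}}\label{a5}

We first discard large patterns. Identify $[k]$ with $\mathbb Z_k$. For each fixed $v\in\mathbb Z_k^n$, the Cauchy--Schwarz inequality gives
\[
\EE\Big[\sqrt{\mu(X+v)/\mu(X)}\ \Big|\ Y\Big]=\sum_x\sqrt{\mu(x)\mu(x+v)}\le1 .
\]
Let $s_0=\lceil2/I\rceil$ and take $t=\frac12$. The patterns with $|S(x)|>s_0$ contribute at most $\sum_{j>s_0}n(ek\Delta n^{-I})^j=o(1)$ to $\EE R(d+K\sqrt d)$.

Condition on $(X,Y)$ with $X$ regular. For a pattern with $\mu(x)>0$, let $\Lambda(x)=f(x)-f(X)+\sum_ih_i^\circ(x_i)$.

\begin{Lemma}\label{lower}
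For large $K$ and $n$, and every such pattern with $|S(x)|\le s_0$, the quantity $\EE\min\{1,e^{\Lambda(x)}\}$ is at least one quarter of the term of $x$ in $R(d+K\sqrt d)$.
\end{Lemma}
\begin{proof}
Let $t$ minimize $M(t)=\EE e^{t\Lambda}$ on $[0,1]$. Let $\EE_t$ denote expectation under the law tilted by $e^{t\Lambda}/M(t)$. Then
\[
\EE\min\{1,e^\Lambda\}=M(t)\,\EE_t\min\{e^{-t\Lambda},e^{(1-t)\Lambda}\}.
\]
Under the tilt, the $O(1)$ counts in $\Lambda$ are independent Poisson variables with means $\Theta(d)$. So the standard deviation $\varsigma$ of $\Lambda$ satisfies $c\sqrt d\le\varsigma\le C\sqrt d\,|S(x)|$, and $(\Lambda-\EE_t\Lambda)/\varsigma$ is asymptotically standard normal, uniformly in $x$ and $t$.

If $t\le\frac12$, optimality gives $\EE_t\Lambda\ge0$ and $t\EE_t\Lambda=0$. The event $0\le\Lambda-\EE_t\Lambda\le\varsigma$ has tilted probability at least $\frac14$, and on it the minimum is at least $e^{-t\varsigma}$. If $t>\frac12$, then $\EE_t\Lambda\le0$ and $(1-t)\EE_t\Lambda=0$. The event $-\varsigma\le\Lambda-\EE_t\Lambda\le0$ gives $e^{-(1-t)\varsigma}$ in the same way. Therefore
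\[
\EE\min\{1,e^\Lambda\}\ge\tfrac14M(t)e^{-\min(t,1-t)\varsigma}.
\]
Concavity gives $D_t\ge2I\min(t,1-t)$ for distinct labels. For large $K$ it follows that $\min(t,1-t)\varsigma\le K\sqrt d\sum_{i\in S(x)}D_t(X_i,x_i)$. The claim now follows from~\eqref{chern}.
\end{proof}

Because $\Delta$ is bounded, each pattern of size at most $s_0$ overlaps $O(1)$ others. Greedy coloring divides these patterns into $O(1)$ classes, each with disjoint disagreement sets. Choose a class $\mathcal P$ that contributes most to $R(d+K\sqrt d)$, and let
\[
\Xi=\sum_{x\in\mathcal P}\min\{1,e^{\Lambda(x)}\},\qquad\bar\Xi=\EE[\Xi\mid X,Y].
\]
Given $(X,Y)$, the terms of $\Xi$ are independent and lie in $[0,1]$, where $e^{-y}\le1-y/2$. Together with Lemma~\ref{lower}, this yields
\begin{equation}\label{xi}
R(d+K\sqrt d)\le O(1)\,\bar\Xi+o_P(1),\qquad\EE[e^{-\Xi}\mid X,Y]\le e^{-\bar\Xi/2}.
\end{equation}

Let $\nu$ be the posterior of $X$ given $(G,Y)$. Every $x\in\mathcal P$ satisfies $x\not\sim X$. By~\eqref{exact}, with probability $1-o(1)$,
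\begin{equation}\label{post}
\nu\{x:x\not\sim X\}\ge c\,\nu(X)\,\Xi .
\end{equation}

Suppose that $P_e(d)\to0$. The left side of~\eqref{post} has expectation at most $2P_e(d)$. Also $\PP(\nu(X)\le y)\le P_e(d)+k!\,y$ for every $y>0$. Hence $\Xi\to0$ in probability. By~\eqref{xi}, so do $\bar\Xi$ and $R(d+K\sqrt d)$.

Suppose instead that $R(d+K\sqrt d)\to\infty$ in probability. Then $\Xi\to\infty$ by~\eqref{xi}, and $\nu(X)\to0$ by~\eqref{post}, both in probability. Since $\EE\nu(X)=\EE\sum_x\nu(x)^2$,
\[
1-P_e(d)\le k!\,\EE\max_x\nu(x)\le k!\sqrt{\EE\nu(X)}\to0 .
\]

\section{Proof of Theorem~\ref{t6}}\label{a6}

In all three cases $\Delta\le2$ and $\tau\to0$. Let $R=R(\delta)$ with $\delta=(1+o(1))\log n$. By Theorems~\ref{t4} and~\ref{t5}, it suffices to show that $R\to0$ in probability if $\mathcal E>1$, and $R\to\infty$ in probability if $\mathcal E<1$.

For independent features, let $P_\pm(y)$ be the two likelihoods of outcome $y$. Since $D_t=D_{1-t}$,
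\[
\EE R=n\sum_{y:\,P_+(y)P_-(y)>0}\min_tP_+(y)^{1-t}P_-(y)^te^{-\delta D_t}=n^{1-\mathcal E+o(1)}.
\]
For pairwise reports, the same calculation shows that single flips contribute $n^{1-\eta(\beta)+o(1)}$ to $\EE R$. Flipping a whole pair leaves $\mu$ unchanged, so these patterns contribute $n^{1-2I+o(1)}$. In both cases $R$ is a sum of independent, bounded, nonnegative terms. Markov's and Chebyshev's inequalities give the two limits.

For Markov errors, $H$ is a path and the patterns flip intervals. Let $p=n^{-\beta}$. Each path edge leaving the interval multiplies $\mu$ by $p/(1-p)$ if $E$ has no switch there, and by $(1-p)/p$ otherwise. These factors are independent, and their square roots have mean $2\sqrt{p(1-p)}$. Taking $t=\frac12$ gives
\[
\EE R\le(4np+2)\sum_{j\ge1}e^{-\delta Ij},
\]
which tends to zero if $\beta+I>1$.

Conversely, consider the even nodes with a switch on their left edge and none on their right edge. With probability $1-o(1)$ there are $n^{1-\beta+o(1)}$ of them. Flipping one leaves $\mu$ unchanged and contributes $e^{-\delta I}$ to $R$. Hence $R\to\infty$ in probability if $\beta+I<1$.

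\section{Proof of Theorem~\ref{t7}}\label{a7}

For $v\in\mathbb R^n$ and real $t$, the matrix with entries $X_jX_l\cos(t(v_j-v_l))$ is feasible for~\eqref{naive}. Expanding at $t=0$ shows that optimality of $XX^T$ requires
\begin{equation}\label{second}
\sum_{j<l}W_{jl}X_jX_l(v_j-v_l)^2\ge0\qquad\text{for all }v .
\end{equation}
Since $\beta<1$, the chain $E$ has a switch with probability $1-o(1)$. Let the first one lie between $i$ and $i+1$. Set $v_i=1$, $v_{i+1}=-1$, and $v_j=0$ elsewhere.

We have $B_{j,j+1}X_jX_{j+1}=E_jE_{j+1}$. So the side information contributes at most $-4T_2+2T_2=-(2\beta+o(1))\log n$ to~\eqref{second}.

The variables $G_{jl}X_jX_l$, $j<l$, are i.i.d.\ and independent of $E$. They have mean $a(1-2\xi)\rho$ and variance $O(\rho)$. By Chebyshev's inequality, the graph contributes $(2aT_1(1-2\xi)+o_P(1))\log n$. If $aT_1(1-2\xi)<\beta$, the total is negative with probability $1-o(1)$, and~\eqref{second} fails.

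\begin{thebibliography}{99}
\bibitem{ABH} E. Abbe, A. S. Bandeira, and G. Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, 2016, arXiv:1405.3267.
\bibitem{AS} E. Abbe and C. Sandon, ``Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery,'' in \emph{Proc. FOCS}, 2015.
\bibitem{YP} S.-Y. Yun and A. Proutiere, ``Optimal cluster recovery in the labeled stochastic block model,'' in \emph{Proc. NeurIPS}, 2016, arXiv:1510.05956.
\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu, ``Achieving exact cluster recovery threshold via semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, 2016, arXiv:1412.6156.
\bibitem{HWX2} B. Hajek, Y. Wu, and J. Xu, ``Achieving exact cluster recovery threshold via semidefinite programming: Extensions,'' \emph{IEEE Trans. Inf. Theory}, 2016, arXiv:1502.07738.
\bibitem{PW} A. Perry and A. S. Wein, ``A semidefinite program for unbalanced multisection in the stochastic block model,'' arXiv:1507.05605.
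\bibitem{FC} Y. Fei and Y. Chen, ``Achieving the Bayes error rate in synchronization and block models by SDP, robustly,'' arXiv:1904.09635.
\bibitem{SN} H. Saad and A. Nosratinia, ``Community detection with side information: Exact recovery under the stochastic block model,'' arXiv:1805.08901.
\bibitem{ESN} M. Esmaeili, H. M. Saad, and A. Nosratinia, ``Semidefinite programming for community detection with side information,'' \emph{IEEE Trans. Netw. Sci. Eng.}, 2021.
\bibitem{SZH} J. Sima, F. Zhao, and S.-L. Huang, ``Exact recovery in the balanced stochastic block model with side information,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{GJ} J. Gaudio and N. Joshi, ``Exact community recovery under side information: Optimality of spectral algorithms,'' in \emph{Proc. ICLR}, 2025.
\bibitem{DFF} M. Dreveton, F. S. Fernandes, and D. R. Figueiredo, ``Exact recovery and Bregman hard clustering of node-attributed stochastic block model,'' arXiv:2310.19854.
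\bibitem{ADJP} A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh, ``Exact recovery in the data block model,'' arXiv:2602.05852.
\bibitem{BGU} L. Bazzi, B. Ghazi, and R. Urbanke, ``Linear programming decoding of spatially coupled codes,'' arXiv:1301.6410.
\bibitem{BA} L. Bazzi and I. Abou-Faycal, ``LP decoding excess over symmetric channels,'' arXiv:1507.03395.
\bibitem{Rag} P. Raghavendra, ``Optimal algorithms and inapproximability results for every CSP?'' in \emph{Proc. STOC}, 2008.
\bibitem{SA} H. D. Sherali and W. P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Math.}, 1990.
\bibitem{GRSY} A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim, ``How hard is inference for structured prediction?'' in \emph{Proc. ICML}, 2015.
\bibitem{LLV} C. M. Le, E. Levina, and R. Vershynin, ``Concentration and regularization of random graphs,'' \emph{Random Struct. Algorithms}, 2017, arXiv:1506.00669.
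\bibitem{LR} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, 2015.
\bibitem{BCKL} C. Borgs, J. Chayes, J. Kahn, and L. Lov\'asz, ``Left and right convergence of graphs with bounded degree,'' \emph{Random Struct. Algorithms}, 2013.
\end{thebibliography}

\end{document}
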